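\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\hx}{\widehat{\bx}}
\newcommand{\hg}{\widehat{\boldsymbol{g}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\title{Byzantine-Resilient Non-Convex Federated Learning\\ When Entire Rounds Can Be Corrupted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider federated learning with local iterations on heterogeneous data, against an adversary that may overwrite any $\eps<\frac12$ fraction of all client messages. It chooses the messages adaptively, so it can take over long runs of consecutive rounds, and no client need stay honest. Under the assumptions of Data and Diggavi \cite{DD20} on the data, we find stationary points of smooth non-convex objectives within the iteration count of adversary-free SGD on one machine, up to logarithmic overhead. Convergence is linear under the Polyak--\L{}ojasiewicz condition, and hence for strongly-convex objectives. With $H$ local iterations, batch size $b$, variance $\sigma^2$, and gradient dissimilarity $\kappa$, the approximation error is $O(\kappa^2+\frac{\sigma^2}{bH})$. The theorem of \cite{DD20} needs three quarters of every round to be honest, and its error bound is at least $H\kappa^2+\frac{H\sigma^2}{b}$.

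We show that the threshold $\frac12$ is sharp and determine the optimal dependence of the error on $\eps$. Our clients compare loss values at logarithmically many random checkpoints. We prove that information beyond gradients is necessary: every gradient-only method with stateless clients has a non-vanishing error in this model, even with identical data and exact gradients.
\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning (FL) \cite{MMR17}, a server trains a model on data that stays with its clients. The datasets differ from one another, few clients are reachable at any time, and these do many local iterations per message in order to save communication. Some of the messages may be forged. Formally, client $r\in[R]$ has $n_r$ data points with differentiable losses $F_{r,i}:\R^d\to\R$, and the objective is
\begin{equation}\label{eq:problem}
F(\bx)=\frac1R\sum_{r=1}^RF_r(\bx),\qquad F_r(\bx)=\frac1{n_r}\sum_{i=1}^{n_r}F_{r,i}(\bx).
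\end{equation}
We want a point $\hx$ at which $\|\nabla F(\hx)\|$ is small.

The usual defenses against Byzantine clients rely either on an honest majority in each round or on a fixed set of corrupt identities. An attacker who controls the network for a while, or who floods a few rounds with fresh accounts, violates both premises. We show that neither is needed. It suffices that most messages are genuine when counted over the whole training run.

\subsection{Related Work}

Our starting point is the main theorem of Data and Diggavi \cite[Theorem 1]{DD20}. There, $K$ arbitrarily selected clients do $H$ local iterations per round, and fewer than $K/4$ of them are corrupt. After $T$ iterations, the optimization error decays as $H/T$ for non-convex objectives and exponentially in $T/H$ for strongly-convex ones. It is accompanied by an approximation error of order
\begin{equation}\label{eq:old}
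H\kappa^2+\frac{H\sigma^2}{b}\cdot\frac{\eps+\eps'}{\eps'}\Big(1+\frac dK\Big),
\end{equation}
where $\eps$ is the corrupt fraction and $\eps'$ is a free parameter. The failure probability is non-trivial only if $K\gtrsim\log(T/H)/\eps'^2$.

Allouah et al.\ \cite{AFG24} improved this under uniform client sampling. They obtain the rate of FedAvg plus an error of order $\frac fK(\kappa^2+\frac{\sigma^2}{bH})$, where $f<K/2$ bounds the number of corrupt clients in \emph{every} round. The methods of \cite{MRHG23,OTY25} survive rounds with a corrupt majority, provided that the corrupt set is fixed and clients are sampled at random. With a fixed corrupt set and full participation, client momentum and related techniques remove $\sigma$ from the limiting error \cite{KHJ21,KHJ22,SPY25}. Dorfman et al.\ \cite{DYL24} let identities switch, with homogeneous data and an honest majority in each round. Dahan and Levy \cite{DL24} count corrupt updates, as we do. Their result is for homogeneous convex problems with a fixed corrupt set, and their bound on the corrupt fraction must hold in every prefix of the run.

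Outside FL, a total budget of $k$ corrupt gradients has been studied in online convex optimization \cite{ESKK21,ZC25}. The regret there is of order $\sqrt T+k$, which gives a constant error when $k=\eps T$. See also \cite{JBL26} for clipped SGD under such a budget. Loss values are used to screen updates in \cite{XKG19,ZLHG26}, but they come from the server's own data or from an oracle with bounded error. In our model, reports about losses can be forged like everything else. We know of no earlier convergence result for non-convex FL under a total budget alone.

\subsection{Our Contributions}

Theorem~\ref{thm:main} strengthens \cite[Theorem 1]{DD20} in three ways.
\begin{enumerate}
\item It tolerates any overall fraction $\eps<\frac12$ of corrupt messages, placed arbitrarily in time, for every $K\geq1$.
\item Its rates depend on $T$ in place of $T/H$, so local iterations save rounds. In \cite{DD20}, such rates are suggested only under an additional bounded-gradient assumption.
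\item Its approximation error is $O(\kappa^2+\frac{\sigma^2}{bH})$ in place of \eqref{eq:old}.
\end{enumerate}
Theorem~\ref{thm:small} refines the error for small $\eps$. Theorem~\ref{thm:lower} shows that the refined error and the threshold $\frac12$ are optimal, and that gradients alone do not suffice. The costs of our method are listed in Section~\ref{sec:remarks}.

The difficulty is that after a run of corrupt rounds, the server does not know which of its past models to return to. An honest client can compare two models $\bx,\bx'$, but only up to an error $\kappa\|\bx-\bx'\|$, which may far exceed the progress made in a round. Honest clients can therefore disagree indefinitely. We handle this with a random tape. A proposed jump of length about $c$ is accepted with probability $1/c$, and it then occupies $c$ cells. Each proposal, honest or not, adds one cell in expectation. We prove that nearly every honest cell lowers a potential by about one unit, while a corrupt cell costs about one unit.

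Several ingredients are borrowed. Sampling predecessors from geometric windows, and the density argument in Lemma~\ref{lem:tape}, are adapted from depth-robust graphs \cite{EGS75,ABP18}. Rewinding to checkpoints comes from interactive coding \cite{Sch92}. Taking an expensive action with probability inversely proportional to its cost is standard in online algorithms \cite{Mey01}, and the distance penalty is the one in Ekeland's principle \cite{Eke74}. We also use median-of-means estimation \cite{HS16} and clipping around a center \cite{KHJ21}.

\subsection{Paper Organization}

Section~\ref{sec:setup} contains the model, the algorithm, and the results. Section~\ref{sec:core} analyzes the tape. Sections~\ref{sec:pl} and~\ref{sec:nc} prove the two parts of Theorem~\ref{thm:main}. Sections~\ref{sec:small} and~\ref{sec:lower} prove Theorems~\ref{thm:small} and~\ref{thm:lower}.

\subsection{Notation}

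We write $[n]=\{1,\dots,n\}$. Norms are Euclidean, and $\log$ is the natural logarithm. The letter $C$ denotes a sufficiently large quantity that is bounded by a polynomial in $\frac1{1-2\eps}$ and depends on nothing else. Its value may change between occurrences, and $O(\cdot)$ hides such factors.

\section{Problem Setup and Our Results}\label{sec:setup}

\subsection{Assumptions}

Throughout, $\nabla F$ is $L$-Lipschitz and $F^*:=\inf F>-\infty$. The local functions need not have Lipschitz gradients. We use the two assumptions of \cite{DD20}.

\begin{assumption}[Bounded local variances]\label{as:var}
$\frac1{n_r}\sum_{i}\|\nabla F_{r,i}(\bx)-\nabla F_r(\bx)\|^2\le\sigma^2$ for all $\bx$ and $r$.
\end{assumption}

\begin{assumption}[Bounded gradient dissimilarity]\label{as:het}
$\|\nabla F_r(\bx)-\nabla F(\bx)\|\le\kappa$ for all $\bx$ and $r$.
\end{assumption}

A mini-batch is a uniformly random set of $b$ local data points. An \emph{evaluation} computes the average loss or gradient of a mini-batch at one point. For $0<\mu\le L$, we call $F$ \emph{$\mu$-PL} (Polyak--\L{}ojasiewicz) if $F(\bx)-F^*\le\frac1{2\mu}\|\nabla F(\bx)\|^2$ for all $\bx$. A $\mu$-strongly convex $F$ is $\mu$-PL, and its minimizer satisfies $\|\bx-\bx^*\|\le\|\nabla F(\bx)\|/\mu$.

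\subsection{Adversary Model}

There are $N$ rounds, and we put $T=NH$. In round $t$, the server publishes a request, and then $K$ clients are selected. Under \emph{arbitrary selection}, the adversary picks them. Under \emph{uniform selection}, they form a uniformly random set, independent of the past. Each selected client computes a message from the request, its data, and fresh randomness. Thus clients are stateless.

The adversary then replaces $f_t\in\{0,\dots,K\}$ of these messages by messages of its choice. It knows all the data and all the coins tossed so far, but no future coins. Its only constraint is
\begin{equation}\label{eq:budget}
\sum_{t=1}^Nf_t\le\eps NK.
\end{equation}
The adversary of \cite{DD20} satisfies \eqref{eq:budget} with $\eps=\frac14$.

\subsection{Main Results}

Algorithm~\ref{alg:main} works with \emph{states}, which form a metric space $(\X,\rho)$ with an initial state $z_0$. In the non-convex case, a state is just a model. The routine \textsc{Select} picks a checkpoint by comparing losses, and \textsc{Move} performs one local iteration. These objects are specified in Sections~\ref{sec:core}--\ref{sec:nc}.

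\begin{algorithm}[t]
\caption{Robust Checkpoint Descent ($n$ phases, $h$ moves per phase, margin $\tau$, accuracy $\zeta$, failure probability $p$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with a tape of one cell, holding $z_0$, and no nominees. Let $\Lambda=\log\frac4p$, $q=\frac{\Lambda}{\tau n}$, and $M=\lceil6\Lambda/\tau\rceil$.
\FOR{$t=1,\dots,n$}
\STATE Let $\ell$ be the length of the tape and $z$ its last entry. For each $i=0,\dots,\lceil\log_2\ell\rceil$, draw $\lceil\frac2\tau\log\frac1\tau\rceil$ cells independently and uniformly from the last $\min\{2^i,\ell\}$ cells. Let $\calC$ consist of their states and $z_0$.
\STATE Obtain one answer to the request $(z,\calC,\text{nominees})$. The prescribed answer is computed as follows.
\STATE \quad Start from $\textsc{Select}(z,\calC)$ and apply \textsc{Move} $h$ times, stopping early if it \emph{declares} a point.
\STATE \quad Report the declared point if there is one. Otherwise \emph{propose} the final state.
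\STATE \quad Vote yes on exactly those nominees whose estimated gradient has norm at most $3\zeta/4$.
\STATE If the answer proposes $y$, let $c=1+\lfloor\rho(y,z)/h\rfloor$. With probability $1/c$, append $c$ cells holding $y$.
\STATE Toss a coin with heads probability $q$. If it shows heads, the answer declares a point, and there are fewer than $M$ nominees, then nominate that point.
\ENDFOR
\STATE Output the earliest nominee $\hx$ that gets a yes in more than half of the phases after its nomination. If there is none, output the initial model $\bx^0$.
\end{algorithmic}
\end{algorithm}

For Theorem~\ref{thm:main}, a phase is one round. Every selected client computes the prescribed answer. After the $K$ messages have arrived, the server picks one of them uniformly at random. A missing or malformed message is read as proposing $z_0$ and voting no on all nominees.

\begin{theorem}[Local Iterations under a Total Corruption Budget]\label{thm:main}
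Let $0\le\eps<\frac12$, $K,H\geq1$, and $0<p\le\frac12$, and let client selection be arbitrary. Let $\zeta>0$ satisfy
\[
\zeta^2\geq C\varGamma,\qquad\text{where }\varGamma=\kappa^2+\frac{\sigma^2}{bH}.
\]
Define $T_0$ as follows.
\begin{itemize}
\item {\bf Strongly-convex or PL:} If $F$ is $\mu$-PL and $\|\nabla F(\bx^0)\|\le G$, let $T_0=\frac L\mu\log\frac{1+G/\zeta}{p}$.
\item {\bf Non-convex:} If $F(\bx^0)-F^*\le\Delta$, let $T_0=\big(1+\frac{L\Delta}{\zeta^2}\big)\log\frac1p$.
\end{itemize}
Suppose that
\begin{equation}\label{eq:T}
N\geq C\log\frac1p\qquad\text{and}\qquad T\geq C\,T_0\Big(1+\frac{\sigma^2}{b\zeta^2}\Big).
\end{equation}
Then, against every adversary satisfying \eqref{eq:budget}, Algorithm~\ref{alg:main} achieves $\|\nabla F(\hx)\|\le\zeta$ with probability at least $1-p$. In a round, a client does at most $H$ local iterations and $O(H\log^2\frac{2T}p)$ evaluations. It receives $O(\log\frac{2N}p)$ vectors, and it sends at most two vectors, one integer, and $O(\log\frac1p)$ bits.
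\end{theorem}

For small $\eps$, the server can do better by pooling messages and computing the answer itself. Define
\[
\varGamma_\eps=\frac{\eps\sigma^2}{bH}+\begin{cases}\kappa^2&\text{under arbitrary selection,}\\ \eps^2\kappa^2&\text{under uniform selection.}\end{cases}
\]

\begin{theorem}[Optimal Dependence on the Budget]\label{thm:small}
Let $\eps,K,H,p,T_0$ be as in Theorem~\ref{thm:main}, and let $\zeta>0$ satisfy $\zeta^2\geq C\varGamma_\eps$. If
\begin{equation}\label{eq:N}
N\geq C\,T_0\left(1+\frac{\log(2N/p)}{K}\Big(1+\frac{\varGamma}{\zeta^2}\Big)\right),
\end{equation}
then an implementation of Algorithm~\ref{alg:main} achieves $\|\nabla F(\hx)\|\le\zeta$ with probability at least $1-p$. For $\eps\le\frac1{64}$, a client draws exactly $H$ mini-batches per round, evaluates them at $O(\log\frac{2N}p)$ points, and exchanges $O(\log\frac{2N}p)$ vectors. For larger $\eps$, the costs are those of Theorem~\ref{thm:main}.
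\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix any $N$ and $K$, and any randomized protocol with stateless clients. In each case below, there are a one-dimensional instance and an adversary with the stated property.
\begin{enumerate}
\item Let $\eps=\frac12$, let $NK$ be even, and let $G>0$. Then $|F'(\hx)|\geq G=|F'(\bx^0)|$ with probability at least $\frac12$. Here $F$ is strongly convex and $\sigma=\kappa=0$.
\item Let $0<\eps<\frac12$, and let clients access their data only through $H$ mini-batches per round. Assume $R\geq2K$ under arbitrary selection and $R\geq4/\eps$ under uniform selection. Then $|F'(\hx)|^2\geq\varGamma_\eps/512$ with probability at least $\frac38$. Here $F$ is strongly convex.
\item Let $0<\eps<\frac12$ and $L,\Delta>0$, and let clients access their data only through at most $H$ gradient evaluations per round. Then $|F'(\hx)|\geq\frac{\eps\sqrt{L\Delta}}{18H}$ with probability at least $\frac34$. Here $F'$ is $L$-Lipschitz, $\sup F-F^*\le\Delta$, and $\sigma=\kappa=0$.
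\end{enumerate}
\end{theorem}

\subsection{Important Remarks About Theorems~\ref{thm:main}--\ref{thm:lower}}\label{sec:remarks}

\paragraph{The approximation error.}
By Theorems~\ref{thm:small} and~\ref{thm:lower}, the best possible limiting error is $\Theta(\varGamma_\eps)$. For $\eps\le\frac1{64}$, this holds up to absolute constants. For fixed $\eps\in(\frac1{64},\frac12)$, it holds up to the logarithmic factor in the number of mini-batches. The term $\eps^2\kappa^2$ is consistent with the $\Omega(\eps\kappa^2)$ bound of \cite{KHJ22}. That bound, like the results of \cite{AFG24}, concerns dissimilarity bounded only on average over clients.

\paragraph{Convergence rates.}
Let $N\geq C\log\frac1p$. Solving \eqref{eq:T} for $\zeta$ in the non-convex case gives
\[
\|\nabla F(\hx)\|^2=O\left(\frac{L\Delta\log(1/p)}{T}+\sqrt{\frac{L\Delta\sigma^2\log(1/p)}{bT}}+\kappa^2+\frac{\sigma^2}{bH}\right).
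\]
For constant $p$, the first two terms are the rate of $T$ steps of SGD on one machine without an adversary. That rate is optimal for a single stream of stochastic gradients \cite{ACD23}. In the strongly-convex case, restricting to $\zeta^2\geq\sigma^2/b$ (and returning $\bx^0$ if $\zeta\geq G$) gives
\[
\|\hx-\bx^*\|^2\le\frac C{\mu^2}\Big(\frac{G^2}{p^2}e^{-\mu T/(CL)}+\kappa^2+\frac{\sigma^2}b\Big).
\]
Theorem~\ref{thm:main} gains from sequential local iterations, whereas Theorem~\ref{thm:small} has a linear speedup in $K$. We do not claim optimal round complexity in every regime.

\paragraph{Costs.}
Unlike those in \cite{DD20}, our clients evaluate losses and incur logarithmic overheads. If $H\geq C\log^2\frac{2T}p$, one can keep to $H$ evaluations per round by dividing $H$ by this factor, and the error is then still $O(\kappa^2+\sigma^2/b)$. With full batches, Theorem~\ref{thm:main} holds with $\sigma=0$ and $O(H+\log\frac{2N}p)$ evaluations. The server stores up to $N+1$ states. Besides $L,\sigma,\kappa,\eps$, it needs to know $\Delta$, or $\mu$ and $G$. Our strongly-convex bound starts from $G/\mu$, which can exceed $\|\bx^0-\bx^*\|$. The constants are large, and we have not optimized them.

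\section{Robust Checkpoint Descent}\label{sec:core}

Fix $0<\tau\le\frac1{16}$ and put $\delta=\tau\zeta/100$. A \emph{query} asks for a gradient $\nabla F(\bx)$ or for a slope $\frac{F(\bx)-F(\bx')}{\|\bx-\bx'\|}$, which we take to be $0$ if $\bx=\bx'$. An estimate is \emph{accurate} if its error is at most $\delta$. The routines access $F$ only through such estimates. An answer is \emph{sound} if it is the prescribed answer, computed from accurate estimates.

\begin{definition}\label{def:system}
A \emph{$(B,P)$-descent system} consists of a metric space $(\X,\rho)$ of diameter at most $B$, sets $\{z_0\}\subseteq\X_0\subseteq\X_1\subseteq\X$, a potential $V:\X\to\R$ with $V\geq V(z_0)-P$ on $\X_0$, and two routines. Given accurate estimates, the routines behave as follows.
\begin{itemize}
\item $\textsc{Select}(z,\calC)$ finds $\calC'\subseteq\calC$ with $\calC\cap\X_0\subseteq\calC'\subseteq\X_1$, and scores $s(u)$ for $u\in\calC'$ with
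\begin{equation}\label{eq:score}
|s(u)-(V(u)-V(z))|\le\tau\rho(u,z).
\end{equation}
It returns a minimizer of $s(u)+\rho(u,z)$ over $\calC'$.
\item $\textsc{Move}(u)$, for $u\in\X_1$, either declares a point $\bx$ with $\|\nabla F(\bx)\|\le\zeta/2$, or returns $u'\in\X_0$ with
\begin{equation}\label{eq:move}
V(u')\le V(u)-1-\rho(u,u').
\end{equation}
\end{itemize}
The server knows $\X$, $\rho$, and $z_0$. It need not know $V$, $\X_0$, or $\X_1$.
\end{definition}

Let $\mathcal F_t$ be the entire history up to the end of phase $t$. Our main technical result is the following.

\begin{theorem}[Robust Checkpoint Descent]\label{thm:core}
Run Algorithm~\ref{alg:main} on a $(B,P)$-descent system. Suppose there are $\mathcal F_t$-measurable $\beta_t\in[0,1]$ such that
\begin{equation}\label{eq:source}
\sum_{t=1}^n\beta_t\le\Big(\frac12-8\tau\Big)n\qquad\text{and}\qquad\E\big[\one\{\text{answer $t$ is unsound}\}-\beta_t\mid\mathcal F_{t-1}\big]\le\tau\quad\text{for all }t.
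\end{equation}
If
\begin{equation}\label{eq:n}
n\geq\frac{10}{\tau^2}\Big(\Lambda+\frac{P+B\Lambda}{h}\Big),
\end{equation}
then $\|\nabla F(\hx)\|\le\zeta$ with probability at least $1-p$.
\end{theorem}

We prove an inequality about the tape in Section~\ref{sec:tape} and deduce Theorem~\ref{thm:core} in Section~\ref{sec:coreproof}. Section~\ref{sec:answers} shows that the clients can meet \eqref{eq:source}.

\subsection{The Tape Inequality}\label{sec:tape}

The cells appended in one phase form a \emph{block}. Block $k$ holds the state $y_k$, has $c_k$ cells, and ends at cell $e_k$. Block $0$ is the initial cell, so $y_0=z_0$ and $e_0=1$. Since $\rho(y_{k-1},y_k)\le hc_k$, we have
\begin{equation}\label{eq:dist}
\rho(y_j,y_k)\le h(e_k-e_j)\qquad\text{for }j\le k.
\end{equation}

For the analysis, we color the blocks and their cells green or red as they are created. Block $0$ is green. The colors so far determine the next color through the following definitions.
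\begin{itemize}
\item A green block $j$ is \emph{alive} if, for every block $k\geq j$ now on the tape, at least a $\tau$ fraction of the cells in blocks $j,\dots,k$ are green.
\item The \emph{target} consists of the green cells in or after the last alive block. If no block is alive, the target is the initial cell.
\item A phase is \emph{good} if its answer is sound and line 3 draws a cell of the target. The initial cell always counts as drawn. Other phases are \emph{bad}.
\item A new block is green if its phase is good, and red otherwise.
\end{itemize}
By Definition~\ref{def:system}, every green block holds a state in $\X_0$.

\begin{claim}\label{cl:hit}
Given $\mathcal F_{t-1}$, line 3 misses the target in phase $t$ with probability at most $\tau$.
\end{claim}
\begin{proof}
The target is determined by $\mathcal F_{t-1}$. We may assume that some block is alive. Let $a$ be the number of cells from the start of the last alive block to the end of the tape. The target contains at least $\tau a$ of them. Take $i$ with $a\le2^i<2a$. Each draw for this $i$ hits the target with probability at least $\tau/2$, and there are at least $\frac2\tau\log\frac1\tau$ draws.
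\end{proof}

\begin{lemma}\label{lem:tape}
At any time, let $N_{\rm g}$ and $N_{\rm r}$ count the green and the red cells, excluding the initial cell. Then
\[
(1-3\tau)N_{\rm g}-(1+3\tau)N_{\rm r}\le\frac Ph+1.
\]
\end{lemma}
\begin{proof}
Put $\phi_k=V(y_k)/h-(1+\tau)e_k$.

\emph{One green block.} Consider the phase that created a green block $k\geq1$, so that $z=y_{k-1}$. Let $i<k$ be a block in which a target cell was drawn, and let $u$ be the selected state. Since $y_i\in\calC\cap\X_0$, \eqref{eq:score} gives
\[
V(u)+(1-\tau)\rho(u,z)\le V(y_i)+(1+\tau)\rho(y_i,z).
\]
Summing \eqref{eq:move} over the $h$ moves gives $V(y_k)\le V(u)-h-\rho(u,y_k)$. We also have $hc_k\le h+\rho(y_k,u)+\rho(u,z)$. Combining these three inequalities with \eqref{eq:dist}, we obtain
\[
V(y_k)+(1-\tau)hc_k\le V(y_i)+(1+\tau)h(e_{k-1}-e_i).
\]
As $e_k=e_{k-1}+c_k$, this says that
\begin{equation}\label{eq:link}
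\phi_k\le\phi_i-2c_k.
\end{equation}

\emph{Chaining.} Let $j$ be either $0$ or a block that is alive now. We claim that $\phi_k\le\phi_j-2c_k$ for every green $k>j$. A block that is alive now has been alive since its creation. Hence the block $i$ in \eqref{eq:link} is green and satisfies $j\le i<k$. By induction on $k$, we have $\phi_i\le\phi_j$, and the claim follows.

Let $j_1<\dots<j_m$ be the alive blocks other than block $0$, and put $j_0=0$. Applying the claim to consecutive pairs gives
\begin{equation}\label{eq:chain}
\phi_{j_m}\le\phi_0-2(c_{j_1}+\dots+c_{j_m}).
\end{equation}

\emph{Few green cells are lost.} A green block that is not alive starts an interval of blocks in which less than a $\tau$ fraction of the cells are green. Choose such an interval for the first such block. Then choose one for the first such block after that interval, and so on. The chosen intervals are disjoint and cover all green blocks that are not alive. These blocks therefore contain at most $\tau\ell$ cells, where $\ell=1+N_{\rm g}+N_{\rm r}$. Thus $c_{j_1}+\dots+c_{j_m}\geq N_{\rm g}-\tau\ell$.

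Finally, $y_{j_m}\in\X_0$ implies $\phi_{j_m}-\phi_0\geq-P/h-(1+\tau)(\ell-1)$. Together with \eqref{eq:chain}, this yields
\[
2N_{\rm g}-2\tau(1+N_{\rm g}+N_{\rm r})\le P/h+(1+\tau)(N_{\rm g}+N_{\rm r}).
\]
Rearranging and using $2\tau\le1$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}\label{sec:coreproof}

Put $A=1+B/h$, so that $c\le A$ in line 8. By \eqref{eq:n}, we have $\tau^2n\geq10A\Lambda$, $\tau n\geq P/h+1$, and $q\le1$. Among the first $t$ phases, let $n_t^{\rm dec}$ count the good phases with a declaration, $n_t^{\rm pro}$ the good phases with a proposal, and $n_t^{\rm bad}$ the bad phases. The lead of the good phases is
\[
S_t=n_t^{\rm dec}+n_t^{\rm pro}-n_t^{\rm bad}.
\]

\paragraph{The final lead is large.}
The variable $\one\{\text{phase $t$ is bad}\}-\beta_t$ lies in $[-1,1]$. By \eqref{eq:source} and Claim~\ref{cl:hit}, its conditional mean is at most $2\tau$. By the Azuma--Hoeffding inequality, except with probability $e^{-\tau^2n/2}\le p/4$, we have $n_n^{\rm bad}\le\sum_t\beta_t+3\tau n\le(\frac12-5\tau)n$. Equivalently,
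\begin{equation}\label{eq:lead}
S_n\geq10\tau n.
\end{equation}

\paragraph{A lead forces declarations.}
Let $\omega_t=1-3\tau$ if phase $t$ is good, and $\omega_t=-(1+3\tau)$ otherwise. If phase $t$ has a proposal, let
\[
X_t=\omega_t\cdot(\text{number of cells appended in phase $t$}-1).
\]
Otherwise let $X_t=0$. Both $\omega_t$ and $c$ are determined before the coin in line 8 is tossed. So the $X_t$ are martingale differences with $|X_t|\le2A$ and conditional variance at most $4A$.

Freedman's inequality \cite{Fre75} states that if martingale differences are bounded by $a$ in absolute value, and their conditional variances sum to at most $v$, then some partial sum is at most $-x$ with probability at most $\exp(-\frac{x^2}{2v+2ax})$. Hence, except with probability $e^{-\tau^2n/(10A)}\le p/4$, all partial sums of the $X_t$ exceed $-\tau n$. On this event, Lemma~\ref{lem:tape} gives
\[
(1-3\tau)n_t^{\rm pro}-(1+3\tau)n_t^{\rm bad}\le P/h+1+\tau n\le2\tau n\qquad\text{for all }t.
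\]
Since $n_t^{\rm pro}+n_t^{\rm bad}\le n$, it follows that
\begin{equation}\label{eq:dec}
S_t\le n_t^{\rm dec}+5\tau n\qquad\text{for all }t.
\end{equation}

\paragraph{An early good declaration is nominated.}
The coin in line 9 is tossed after the answer is fixed. So the probability that there are at least $\lceil\tau n\rceil$ good declarations, and that the first $\lceil\tau n\rceil$ all get tails, is at most $e^{-q\tau n}=p/4$. The probability of at least $M$ heads in total is at most $(enq/M)^M\le2^{-M}\le p/4$.

Assume that none of these four exceptional events occurs. By \eqref{eq:lead}, there is a first phase $t^*$ with $S_{t^*}\geq6\tau n$. By \eqref{eq:dec}, $n_{t^*}^{\rm dec}\geq\tau n$. So a point $\bx$ declared in a good phase is nominated by phase $t^*$, and $\|\nabla F(\bx)\|\le\zeta/2$.

\paragraph{The output is correct.}
For every $t\le t^*$, we have $S_t\le6\tau n+1<S_n$. Thus more than half of the phases after $t$ are good. Since $\delta\le\zeta/4$, every good phase after the nomination of $\bx$ votes yes on it. So $\bx$ passes the final test, and $\hx$ is nominated no later than $\bx$. Among the phases after the nomination of $\hx$, more than half vote yes on it and more than half are good. Some phase does both, which gives $\|\nabla F(\hx)\|\le3\zeta/4+\delta\le\zeta$. \qed

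\subsection{Obtaining Sound Answers from the Clients}\label{sec:answers}

The \emph{center} of points $Y_1,\dots,Y_k$ is a point $Y_i$ that minimizes the radius of the smallest ball around it containing more than half of the points. The next two statements are proved in Appendix~\ref{app:est}.

\begin{fact}\label{fact:center}
If more than half of the points are within distance $a$ of some point $Y$, then their center is within distance $3a$ of $Y$.
\end{fact}

\begin{claim}\label{cl:query}
Fix a query, and answer it with the average loss of one mini-batch of client $r$ in place of $F$. The result has variance at most $\sigma^2/b$. Its mean is the value of the query for $F_r$, which is within $\kappa$ of the value for $F$.
\end{claim}

\begin{lemma}\label{lem:reduce}
Let $\tau=(1-2\eps)/16$. Suppose there is a $(B,P)$-descent system with $P+B\Lambda=O(T_0)$, in which \textsc{Select} makes $O(|\calC|)$ queries, \textsc{Move} makes at most two, and a state consists of at most two vectors and one integer. Then the conclusion of Theorem~\ref{thm:main} holds.
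\end{lemma}
\begin{proof}
For $C$ large enough, $\zeta^2\geq C\varGamma$ implies $\delta^2\geq144\varGamma$. Hence $\kappa\le\delta/2$, and
\[
m:=\max\Big\{1,\Big\lceil\frac{144\sigma^2}{b\delta^2}\Big\rceil\Big\}\le H.
\]
Take $n=N$ and $h=\lfloor H/m\rfloor\geq\frac H{2m}$. As $m=O(1+\frac{\sigma^2}{b\zeta^2})$, condition \eqref{eq:T} implies \eqref{eq:n}. The tape has at most $1+nA\le1+n^2$ cells, so $|\calC|=O(\log2N)$. An answer therefore needs at most $Q=O(h+\log\frac{2N}p)$ queries.

For each query, the client forms $k=\lceil8\log(Q/\tau)\rceil$ averages, each over $m$ fresh mini-batches, and uses their center as its estimate. By Claim~\ref{cl:query} and Chebyshev's inequality, each average is within $2\sigma/\sqrt{bm}\le\delta/6$ of its mean with probability at least $\frac34$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-k/8}\le\tau/Q$. In that case, Fact~\ref{fact:center} bounds the error by $\kappa+\delta/2\le\delta$. So each client computes a sound answer with probability at least $1-\tau$. It uses at most $2kmQ=O(H\log^2\frac{2T}p)$ evaluations.

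The server's answer is unsound only if the picked message was replaced or the picked client computed an unsound answer. The pick is uniform and is made after the adversary acts. Hence \eqref{eq:source} holds with $\beta_t=f_t/K$, because $\sum_t\beta_t\le\eps N=(\frac12-8\tau)n$. Now apply Theorem~\ref{thm:core}.
\end{proof}

\section{Convergence Proof of the Strongly-Convex and PL Part of Theorem~\ref{thm:main}}\label{sec:pl}

By Lemma~\ref{lem:reduce}, it remains to construct a descent system. We begin with a local step that serves both parts of the theorem.

Put $\lambda_0=\zeta/20$, so that $\delta=\tau\lambda_0/5$. Fix a base point $\bw$, a scale $\lambda\geq\lambda_0$, and a radius $D$. Let $\gamma=\lambda/L$, and for $\|\bx-\bw\|\le D$ define
\begin{equation}\label{eq:W}
W(\bx)=\frac{F(\bx)-F(\bw)+2\lambda\|\bx-\bw\|}{\lambda\gamma}.
\end{equation}
One accurate slope estimate determines $W(\bx)-W(\bx')$ with error at most
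\begin{equation}\label{eq:Werr}
\frac{\delta\|\bx-\bx'\|}{\lambda\gamma}\le\frac\tau5\cdot\frac{\|\bx-\bx'\|}{\gamma}.
\end{equation}
The routine $\textsc{Step}(\bx)$ returns $\bw$ if $\|\bx-\bw\|>D-\gamma$. Otherwise it obtains an estimate $\hg$ of $\nabla F(\bx)$. It reports \emph{flat} if $\|\hg\|\le5\lambda$, and returns $\bx-\gamma\hg/\|\hg\|$ if not.

\begin{claim}\label{cl:step}
Suppose that $F(\bw)-F^*\le\lambda(D-2\gamma)$ and that estimates are accurate. Then $W\geq-D/\gamma$. If $\textsc{Step}(\bx)$ reports flat, then $\|\nabla F(\bx)\|\le\frac{11}2\lambda$. If it returns $\bx'$, then $\|\bx'-\bw\|\le D$ and
\[
W(\bx')\le W(\bx)-1-\|\bx-\bx'\|/\gamma.
\]
\end{claim}
\begin{proof}
The hypothesis gives $\gamma W(\bx)\geq2\gamma-D+2\|\bx-\bw\|$, so $W\geq-D/\gamma$. If $\|\bx-\bw\|>D-\gamma$, the same bound gives $W(\bx)\geq1+\|\bx-\bw\|/\gamma$. This settles the case $\bx'=\bw$, since $W(\bw)=0$. The statement about flat points follows from $\delta\le\lambda/2$.

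In the remaining case, $\|\bx'-\bx\|=\gamma$, so $\|\bx'-\bw\|\le D$. By smoothness,
\[
F(\bx')\le F(\bx)-\gamma(\|\hg\|-\delta)+\frac{L\gamma^2}2\le F(\bx)-4\lambda\gamma.
\]
The term $2\lambda\|\bx-\bw\|$ grows by at most $2\lambda\gamma$. Hence $W(\bx')\le W(\bx)-2$.
\end{proof}

To converge linearly, we let the scale shrink with the gradient. The adversary can forge the scale too, so the potential must penalize a scale that is too small.

\paragraph{States and potential.}
For integers $i\geq0$, let $\lambda_i=2^i\lambda_0$, $\gamma_i=\lambda_i/L$, and $D_i=500\lambda_i/\mu$. A state is a triple $u=(\bw,i,\bx)$ with $\|\bx-\bw\|\le D_i$. We call $(\bw,i)$ its \emph{frame}. Put $B=2D_i/\gamma_i=1000L/\mu$. Two states in the same frame are at distance $\|\bx-\bx'\|/\gamma_i\le B$, and states in different frames are at distance $B$. This defines a metric of diameter $B$.

Let $W(u)$ be \eqref{eq:W} with $\lambda=\lambda_i$, and define
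\[
\theta(u)=\frac{\|\nabla F(\bw)\|}{\lambda_i},\qquad V(u)=2B\big(12i+\theta(u)\big)+W(u),\qquad\X_0=\{\theta\le28\},\qquad\X_1=\{\theta\le30\}.
\]
On $\X_1$, the PL condition and $\mu\le L$ give $F(\bw)-F^*\le450\lambda_i^2/\mu\le\lambda_i(D_i-2\gamma_i)$. So Claim~\ref{cl:step} applies there, and $V\geq W\geq-B/2$.

Let $i_0\geq0$ be the least integer with $\lambda_{i_0}\geq G$, and let $z_0=(\bx^0,i_0,\bx^0)$. Then $\theta(z_0)\le1$, so we can take $P=B(24i_0+3)$. It follows that $P+B\Lambda=O(T_0)$.

\paragraph{The routine \textsc{Select}.}
An accurate estimate of $\nabla F(\bw)$ gives $\widehat\theta(u)$ with $|\widehat\theta(u)-\theta(u)|\le\tau/5$. Let $\calC'$ consist of $z_0$ and the states $u\in\calC$ with $\widehat\theta(u)\le29$. Then $\calC\cap\X_0\subseteq\calC'\subseteq\X_1$.

If $u$ and $z$ share a frame, then $V(u)-V(z)=W(u)-W(z)$. We estimate this difference from one slope, and \eqref{eq:Werr} gives \eqref{eq:score}. Otherwise, we estimate $V(u)$ and $V(z)$ separately and subtract. For each of them, we use $\widehat\theta$ and the slope between $\bx$ and $\bw$. By \eqref{eq:Werr}, each error is at most $\frac\tau5(2B+\frac B2)=\frac{\tau B}2$. As $\rho(u,z)=B$, \eqref{eq:score} holds again.

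\paragraph{The routine \textsc{Move}.}
Let $u=(\bw,i,\bx)\in\X_1$ and $\theta=\theta(u)$. First compute $\widehat\theta(u)$. If it exceeds $27$, return $u'=(\bw,i+1,\bw)$. Here $26\le\theta\le30$, so $\theta(u')=\theta/2\le15$, and
\[
V(u')-V(u)\le2B\Big(12-\frac\theta2\Big)+\frac B2\le-\frac{3B}2\le-1-B.
\]
Otherwise $\theta\le28$. Run $\textsc{Step}(\bx)$ with base $\bw$, scale $\lambda_i$, and radius $D_i$. There are three cases.
\begin{itemize}
\item If it returns $\bx'$, return $(\bw,i,\bx')\in\X_0$. Claim~\ref{cl:step} gives \eqref{eq:move}.
\item If it reports flat and $i=0$, declare $\bx$. Then $\|\nabla F(\bx)\|\le\frac{11}2\lambda_0\le\zeta/2$.
\item If it reports flat and $i\geq1$, return $u'=(\bx,i-1,\bx)$. Then $\theta(u')\le11$, so $u'\in\X_0$, and
\[
V(u')-V(u)\le2B(-12+11)+\frac B2\le-1-B.
\]
\end{itemize}
This verifies Definition~\ref{def:system}. Lemma~\ref{lem:reduce} now gives the first part of Theorem~\ref{thm:main}. \qed

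\section{Convergence Proof of the Non-Convex Part of Theorem~\ref{thm:main}}\label{sec:nc}

A single frame suffices here. Take $\bw=\bx^0$, $\lambda=\lambda_0$, $\gamma=\lambda/L$, and $D=\Delta/\lambda+2\gamma$. The hypothesis of Claim~\ref{cl:step} is then $F(\bx^0)-F^*\le\Delta$, which holds. Define
\[
\X=\X_0=\X_1=\{\bx:\|\bx-\bx^0\|\le D\},\qquad\rho(\bx,\bx')=\frac{\|\bx-\bx'\|}\gamma,\qquad V=W,\qquad z_0=\bx^0.
\]
The diameter is $B=2D/\gamma=800L\Delta/\zeta^2+4$. By Claim~\ref{cl:step}, we can take $P=B/2$. Hence $P+B\Lambda=O(T_0)$.

The routine \textsc{Select} keeps $\calC'=\calC$ and estimates one slope between each checkpoint and $z$. Then \eqref{eq:score} follows from \eqref{eq:Werr}. The routine \textsc{Move} runs \textsc{Step} and declares $\bx$ when it reports flat. By Claim~\ref{cl:step}, a declared point has gradient norm at most $\frac{11}2\lambda_0\le\zeta/2$, and a returned point satisfies \eqref{eq:move}. Lemma~\ref{lem:reduce} gives the second part of Theorem~\ref{thm:main}. \qed

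\section{Convergence Proof of Theorem~\ref{thm:small}}\label{sec:small}

If $\eps>\frac1{64}$, then $\varGamma_\eps\geq\varGamma/64^2$, so $\zeta$ is admissible in Theorem~\ref{thm:main}. Moreover, $1+\frac{\sigma^2}{b\zeta^2}\le2H$ and $T_0\geq\log\frac1p$, so \eqref{eq:N} implies \eqref{eq:T}. We may therefore assume $\eps\le\frac1{64}$.

Use the same descent systems, with $\tau=\frac1{32}$ and $h=1$. With only one move, all queries that an answer might need can be listed in advance. There are a constant number for each checkpoint and one for each nominee. Let $Q=O(\log\frac{2N}p)$ bound their number, and set
\[
\sigma_H^2=\frac{\sigma^2}{bH},\quad\nu=\frac{3Q}\tau,\quad\alpha_0=\frac{\delta^2}{10^4(\delta^2+\varGamma)},\quad\alpha=\max\{8\eps,\alpha_0\}\le\frac18,\quad J=\Big\lceil\frac{\nu}{\alpha_0K}\Big\rceil.
\]
A phase consists of $J$ rounds with the same request, and there are $n=\lfloor N/J\rfloor$ phases. Condition \eqref{eq:N} implies \eqref{eq:n}. In particular, $n\geq\frac N{2J}$.

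Each client draws $H$ mini-batches and answers all the listed queries with their average loss. For each query, the server thus receives $m=JK\geq\nu/\alpha_0$ values. It projects them onto the ball of radius $4a$ around their center, where $a=\kappa+\sigma_H/\sqrt\alpha$, and averages the projections. It then computes the prescribed answer from these estimates.

\begin{claim}\label{cl:pool}
Fix a phase, its request, and one query. Outside an event of conditional probability at most $3/\nu$, the estimate is accurate provided that at most $\alpha m$ messages of the phase were replaced.
\end{claim}
\begin{proof}
Let $Y$ be the true value. By Claim~\ref{cl:query}, the values before replacement are $Y+\psi_j+\xi_j$ for $j\in[m]$. Here $\psi_j$ is the bias of the $j$th client, so $\|\psi_j\|\le\kappa$. The $\xi_j$ are martingale differences with conditional second moments at most $\sigma_H^2$. Let $\xi_j'=\xi_j\one\{\|\xi_j\|\le\sigma_H/\sqrt\alpha\}$. Each of the following three statements fails with probability at most $1/\nu$.
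\begin{enumerate}
\item \emph{At most $2\alpha m$ indices have $\xi_j'\neq\xi_j$.} Each index has conditional probability at most $\alpha$ of this. The sum of the conditionally centered indicators has second moment at most $\alpha m$. Now use Chebyshev's inequality and $\alpha m\geq\nu$.
\item \emph{$\|\frac1m\sum_j\xi_j'\|\le2\sigma_H\sqrt\alpha$.} By Cauchy--Schwarz, each conditional mean has norm at most $\sigma_H\sqrt\alpha$. The average of the conditionally centered terms has second moment at most $\sigma_H^2/m\le\sigma_H^2\alpha/\nu$.
\item \emph{Under uniform selection, $\overline\psi:=\frac1m\sum_j\psi_j$ has norm at most $\kappa\sqrt{\alpha_0}$.} The biases of all $R$ clients sum to zero. Clients are sampled without replacement within a round and independently across rounds. So $\E\|\overline\psi\|^2\le\kappa^2/m\le\kappa^2\alpha_0/\nu$.
\end{enumerate}
Under arbitrary selection, we use $\|\overline\psi\|\le\kappa$ in place of the third statement.

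Suppose these statements hold and at most $\alpha m$ messages were replaced. The points $Y_j'=Y+\psi_j+\xi_j'$ are within $a$ of $Y$. They agree with the received values at all but at most $3\alpha m<m/2$ indices. By Fact~\ref{fact:center}, the center is within $3a$ of $Y$, so every $Y_j'$ lies in the projection ball. At each exceptional index, the projected value differs from $Y_j'$ by at most $8a$. The error is therefore at most
\[
\|\overline\psi\|+2\sigma_H\sqrt\alpha+24\alpha a\le\|\overline\psi\|+192\eps\kappa+74\sigma_H\sqrt\eps+(24\kappa+26\sigma_H)\sqrt{\alpha_0}.
\]
We have $(25\kappa+26\sigma_H)\sqrt{\alpha_0}\le37\sqrt{\varGamma\alpha_0}\le\delta/2$. Under either kind of selection, the remaining terms are $O(\sqrt{\varGamma_\eps})$. They total at most $\delta/2$, since $\zeta^2\geq C\varGamma_\eps$.
\end{proof}

Let $\beta_t$ indicate that more than $\alpha m$ messages of phase $t$ were replaced. By \eqref{eq:budget},
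\[
\sum_t\beta_t\le\frac{\eps NK}{\alpha JK}\le\frac N{8J}\le\frac n4=\Big(\frac12-8\tau\Big)n.
\]
Claim~\ref{cl:pool} and a union bound over the $Q$ queries give the second condition in \eqref{eq:source}. Theorem~\ref{thm:core} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Take $d=1$ and $\bx^0=0$. The first two parts use the standard two-instance argument (cf.\ \cite{KHJ22}).

\paragraph{Part 1.}
Consider the two instances in which all losses equal $F_\pm(x)=\frac\mu2x^2\pm Gx$. In either instance, the adversary can arrange that the first half of the $NK$ messages are computed from $F_+$ and the second half from $F_-$. The output then has the same distribution in both. At every $x$, at least one of $|F_+'(x)|$ and $|F_-'(x)|$ is $G$ or more. The claim follows.

\paragraph{Part 2.}
Give each client $n_0=\lceil4bH/\eps\rceil\le5bH/\eps$ data points. In the baseline instance, every loss is $\frac\mu2x^2$ and no message is replaced. We construct alternatives with $F'(x)=\mu x-s$.

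Run the baseline and an alternative with the same coins. In the alternative, the adversary replaces each message that differs from its baseline version by that version, as long as its budget lasts. Let $Z$ count the messages of the baseline run that use a data point on which the instances differ. If $\E Z\le\eps NK/4$, then by Markov's inequality the two outputs agree with probability at least $\frac34$. In one of the two instances, therefore, $|F'(\hx)|\geq s/2$ with probability at least $\frac38$.

Each of the following alternatives satisfies Assumptions~\ref{as:var} and~\ref{as:het}, and has $\E Z\le\eps NK/4$.
\begin{itemize}
\item Subtract $\sigma\sqrt{n_0}\,x$ from one loss at each client. A message uses that point with probability at most $bH/n_0\le\eps/4$. Here $s^2=\sigma^2/n_0\geq\frac{\eps\sigma^2}{5bH}$.
\item Under uniform selection, subtract $\kappa x$ from all losses of $\lfloor\eps R/4\rfloor\geq\eps R/8$ clients. Here $s\geq\eps\kappa/8$.
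\item Under arbitrary selection, always select the same $K$ clients, and subtract $\kappa x$ from all losses of the other clients. Here $Z=0$ and $s\geq\kappa/2$.
\end{itemize}
Of the two applicable alternatives, the one with larger $s$ has $s^2/4\geq\varGamma_\eps/512$.

\paragraph{Part 3.}
We build functions that descend with constant slope, apart from short climbs that the adversary hides. Let
\[
m=\Big\lceil\frac{8H}\eps\Big\rceil\le\frac{9H}\eps,\qquad s=\frac{\sqrt{L\Delta}}{2m},\qquad a=\frac{4sm}L.
\]
For $j\in[m]$, let $U_j=\{x:\lfloor x/a\rfloor\equiv j\pmod m\}$. In instance $j$, all losses equal the function $\Phi_j$ with $\Phi_j(0)=0$ and
\[
\Phi_j'(x)=-s+L\operatorname{dist}(x,a\mathbb Z)\,\one\{x\in U_j\}.
\]
This derivative is $L$-Lipschitz and has period $ma$. Its integral over a period is $-sma+La^2/4=0$. So $\Phi_j$ is periodic. Since $\Phi_j'\geq-s$, we get $\sup\Phi_j-\inf\Phi_j\le sma=\Delta$.

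Consider a reference run, with any selection rule that does not depend on $j$, in which every gradient evaluation returns $-s$ and nothing is replaced. Let $Z_j$ count the messages whose computation in this run evaluates a point of $U_j$. The sets $U_j$ partition $\R$, so $\sum_jZ_j\le NKH$. Draw $j$ uniformly and independently of the run. Then $\E Z_j\le\eps NK/8$, and so $Z_j>\eps NK$ with probability at most $\frac18$. The output lies in $U_j$ with probability $\frac1m\le\frac18$. Hence, for some fixed $j$, neither event occurs with probability at least $\frac34$.

On instance $j$, the adversary restores each message to its reference version, as long as its budget lasts. Only messages counted by $Z_j$ can need this. With probability at least $\frac34$, the output is thus the reference output and lies outside $U_j$. There, $|\Phi_j'|=s\geq\frac{\eps\sqrt{L\Delta}}{18H}$. \qed

\begin{thebibliography}{MRHG23}\small

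\bibitem[ABP18]{ABP18} J.~Alwen, J.~Blocki, and K.~Pietrzak. Sustained space complexity. In \emph{EUROCRYPT}, 2018.

\bibitem[ACD+23]{ACD23} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.

\bibitem[AFG+24]{AFG24} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, G.~Rizk, and S.~Voitovych. Byzantine-robust federated learning: Impact of client subsampling and local updates. In \emph{ICML}, 2024.

\bibitem[DD20]{DD20} D.~Data and S.~Diggavi. Byzantine-resilient high-dimensional federated learning. arXiv preprint, June 2020.

\bibitem[DL24]{DL24} T.~Dahan and K.~Y. Levy. Weight for robustness: A comprehensive approach towards optimal fault-tolerant asynchronous ML. In \emph{NeurIPS}, 2024.

\bibitem[DYL24]{DYL24} R.~Dorfman, N.~Yehya, and K.~Y. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. In \emph{ICML}, 2024.

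\bibitem[EGS75]{EGS75} P.~Erd\H{o}s, R.~L. Graham, and E.~Szemer\'edi. On sparse graphs with dense long paths. \emph{Comput. Math. Appl.}, 1:365--369, 1975.

\bibitem[Eke74]{Eke74} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem[ESKK21]{ESKK21} T.~van Erven, S.~Sachs, W.~Koolen, and W.~Kot\l{}owski. Robust online convex optimization in the presence of outliers. In \emph{COLT}, 2021.

\bibitem[Fre75]{Fre75} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118, 1975.

\bibitem[HS16]{HS16} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 17, 2016.

\bibitem[JBL26]{JBL26} W.~Jiang, H.~Bai, and Z.~Li. Last-iterate convergence of clipped SGD with linear decay. arXiv:2610.18555, 2026.

\bibitem[KHJ21]{KHJ21} S.~P. Karimireddy, L.~He, and M.~Jaggi. Learning from history for Byzantine robust optimization. In \emph{ICML}, 2021.

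\bibitem[KHJ22]{KHJ22} S.~P. Karimireddy, L.~He, and M.~Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. In \emph{ICLR}, 2022.

\bibitem[Mey01]{Mey01} A.~Meyerson. Online facility location. In \emph{FOCS}, 2001.

\bibitem[MMR+17]{MMR17} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem[MRHG23]{MRHG23} G.~Malinovsky, P.~Richt\'arik, S.~Horv\'ath, and E.~Gorbunov. Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences. arXiv:2311.14127, 2023.

\bibitem[OTY25]{OTY25} K.~Otsuka, Y.~Takezawa, and M.~Yamada. Delayed momentum aggregation: Communication-efficient Byzantine-robust federated learning with partial participation. arXiv:2509.02970, 2025.

\bibitem[Sch92]{Sch92} L.~J. Schulman. Communication on noisy channels: A coding theorem for computation. In \emph{FOCS}, 1992.

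\bibitem[SPY+25]{SPY25} Q.~Shi, J.~Peng, K.~Yuan, X.~Wang, and Q.~Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.

\bibitem[XKG19]{XKG19} C.~Xie, S.~Koyejo, and I.~Gupta. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. In \emph{ICML}, 2019.

\bibitem[ZC25]{ZC25} J.~Zhang and A.~Cutkosky. Unconstrained robust online convex optimization. In \emph{ICML}, 2025.

\bibitem[ZLHG26]{ZLHG26} S.~Zhang, S.~Liao, C.~Han, and T.~Guo. Safeguarded accelerated adaptive search under unreliable gradient oracles. arXiv:2604.15526, 2026.

\end{thebibliography}

\appendix

\section{Omitted Details from Section~\ref{sec:answers}}\label{app:est}

\begin{proof}[Proof of Fact~\ref{fact:center}]
Call a point close if it is within $a$ of $Y$. The ball of radius $2a$ around a close point contains all close points, and so more than half of all the points. By minimality, the ball of radius $2a$ around the center also contains more than half of the points. One of these is close, which puts the center within $3a$ of $Y$.
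\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:query}]
Both kinds of query are linear in the function, so the mean is the value of the query for $F_r$. By Assumption~\ref{as:het}, $F_r-F$ has gradient norm at most $\kappa$ and is therefore $\kappa$-Lipschitz. This bounds the bias for gradients and for slopes.

For a single data point, Assumption~\ref{as:var} bounds the variance of a gradient by $\sigma^2$. For a slope with $\bx\neq\bx'$, put $g_i=F_{r,i}-F_r$. Its gradient is bounded by $\sigma\sqrt{n_r}$, so $g_i$ is absolutely continuous along segments. By the Cauchy--Schwarz and Jensen inequalities,
\[
\frac1{n_r}\sum_i\Big(\frac{g_i(\bx)-g_i(\bx')}{\|\bx-\bx'\|}\Big)^2\le\int_0^1\frac1{n_r}\sum_i\big\|\nabla g_i\big(\bx'+t(\bx-\bx')\big)\big\|^2\,dt\le\sigma^2.
\]
Averaging over $b$ points drawn without replacement divides these variances by at least $b$.
\end{proof}

\end{document}
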